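# Separable Operator Networks and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

A separable operator network (SepONet) expands every solution of a parametric PDE in one shared list of $r$ products of univariate functions. We ask how large $r$ must be, and whether separation of variables, which motivates the architecture, is the best way to choose the products. We answer both questions for diffusion in a fine periodic medium in the plane, with analytic coefficient and analytic random source. To reach order of accuracy $p$ in the energy norm, uniformly over such data, a DeepONet needs rank of order $p^2$, and separation of variables in the best orthonormal system needs rank of order $p^3$. The best SepONet needs rank $p^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. SepONet therefore beats every orthogonal separation of variables by a power of $p$, and it attains the exponent of DeepONet if and only if $\omega=2$. The lower bound allows arbitrary branch and trunk networks with arbitrary weights. Sources of other smoothness produce the rectangular exponents. We also treat fixed generic media, and show that in every dimension SepONet attains the DeepONet exponent for Gevrey sources of sufficiently large index.

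## 1 Introduction

A deep operator network (DeepONet; Lu et al., 2021) approximates the solution operator of a PDE by a linear combination of $r$ trunk functions, with coefficients supplied by a branch network. Yu et al. (2024) introduced SepONet, in which each trunk function is a product of univariate functions. This makes physics-informed training much cheaper. Their design builds on Cho et al. (2023), and Mandl et al. (2024) proposed a related one. Yu et al. prove universal approximation and leave error bounds open. They also report that, on the heat equation, the trained products drift away from the classical eigenfunctions as $r$ grows.

This raises a question about the architecture itself. *How many products does the best SepONet need, and can it do essentially better than an eigenfunction expansion?*

Existing theory treats the two requirements on the trunk one at a time. Bases that are shared but not separable are governed by principal components and Kolmogorov widths (Melenk, 2000; Lanthaler et al., 2022; Marcati and Schwab, 2024). Separated representations of a single solution are the subject of tensor approximation (Dahmen et al., 2016). The work closest to our setting is that of Kazeev et al. (2020), who prove exponential convergence of quantized tensor trains for a single solution in an analytic periodic medium.

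The obvious way to meet both requirements is to choose a good shared basis and separate each of its members. For analytic periodic media in the plane, this uses about $p^2$ basis functions with about $p$ products each. We show that this is not optimal, because a product can serve many basis functions at once, just as a multiplication serves several matrix entries in the algorithm of Strassen (1969).

Spanning a space of matrices by rank-one matrices is the classical formulation of bilinear complexity (Bürgisser et al., 1997). Tools from that subject have been used to compress tensor networks (Christandl et al., 2020). We know of no earlier result in which $\omega$ is the sharp approximation exponent for a PDE. The contributions are as follows.

1. We determine the optimal rank exponent of SepONet for analytic periodic media in the plane. It equals $\omega$ for analytic sources, and a rectangular matrix multiplication exponent for other smoothness classes. We also find the exact orders for DeepONet and for orthogonal separation of variables (Theorem 1).
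2. For the fixed medium $2+\cos(z_1+z_2)$, and for generic media, we show that the exponent is that of matrix multiplication to exponential accuracy. Any upper bound on it gives an exact algorithm for multiplying integer matrices (Theorem 2).
3. In dimension $d$, we show that SepONet attains the DeepONet exponent for Gevrey sources of index at least $2(d-1)$ (Theorem 3).

## 2 Preliminaries

### 2.1 Operator Learning in a Periodic Medium

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry its probability measure. We write $\|\cdot\|$ for the $L^2$ norm of a function and the Frobenius norm of a tensor. We set $|v|_1=\|\nabla v\|$, $e_k(y)=e^{\mathrm i k\cdot y}$ and $f^\varepsilon(y)=f(y/\varepsilon)$, where $1/\varepsilon$ is always a positive integer.

A *medium* is a positive real-analytic function $a$ on $\mathbb T^d$. The class $\mathcal A(\rho,\Lambda)$ consists of the media that extend holomorphically to $\{\max_i|\operatorname{Im}z_i|<\rho\}$ with $\operatorname{Re}a\ge1/\Lambda$ and $|a|\le\Lambda$. Every medium lies in some such class.

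The operator to be learned is $G_\varepsilon:u\mapsto s$, where $u$ and $s$ have mean zero and

$$-\nabla\cdot(a^\varepsilon\nabla s)=u\quad\text{on }\mathbb T^d. \tag{1}$$

We measure errors in $|\cdot|_1$. This is equivalent, uniformly in $\varepsilon$, to the $H^{-1}$ norm of the PDE residual.

The source $u$ is a centered real stationary Gaussian field with

$$\mathbb E|\hat u(k)|^2=w_k^2,\qquad w_k=\exp(-\rho|k|^{1/\gamma})\quad(k\ne0),$$

where $\rho,\gamma>0$. The value $\gamma=1/2$ gives the periodic squared-exponential covariance, $\gamma=1$ gives analytic sources, and $\gamma>1$ gives Gevrey sources of index $\gamma$.

The *correctors* $\chi=(\chi_1,\dots,\chi_d)$ are the mean-zero periodic solutions of $\nabla\cdot a(\mathbf e_l+\nabla\chi_l)=0$.

### 2.2 Three Types of Trunk

A *trunk* of rank $r$ is a list of $r$ real functions in $H^1(\mathbb T^d)$. Let $V$ be its complex span. The smallest mean-square error that any branch map can achieve is

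$$\operatorname{err}_\varepsilon(V)^2=\mathbb E\min_{v\in V}|G_\varepsilon u-v|_1^2=\sum_{k\ne0}w_k^2\min_{v\in V}|G_\varepsilon e_k-v|_1^2, \tag{2}$$

and a linear branch map achieves it. We compare three types of trunk.

- **Type D (DeepONet).** The functions are arbitrary.
- **Type S (SepONet).** Each function is a product $f_1(y_1)\cdots f_d(y_d)$.
- **Type O (orthogonal separation of variables).** The trunk is of type S, and its first factors are drawn, with repetitions allowed, from one orthonormal system in $L^2(\mathbb T)$.

Type O includes every sparse selection from a tensor-product orthonormal basis, even a basis adapted to the PDE.

**Definition 1.** For $X\in\{D,S,O\}$, let $r_X(\delta)=r_X(\delta;a,\rho)$ be the least $r$ such that, for every sufficiently small $\varepsilon$, some trunk of type $X$ and rank at most $r$ has $\operatorname{err}_\varepsilon\le\delta$. The trunk may depend on $\varepsilon$.

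### 2.3 Fast Matrix Multiplication

The product of an $n\times m$ matrix and an $m\times n$ matrix is encoded by the tensor $T(n,m)$ with slices

$$T_k=\sum_{j=1}^m\mathbf e_{k_1j}\otimes\mathbf e_{k_2j}\in\mathbb C^{nm}\otimes\mathbb C^{nm},\qquad k\in\{1,\dots,n\}^2.$$

Let $R_\eta(n,m)$ be the least number of rank-one matrices whose span contains matrices $T_k'$ with $\sum_k\|T_k-T_k'\|^2\le\eta^2$. It is nondecreasing in $n$ and $m$. The tensor rank is $R=R_0$, and the border rank is $\underline R=\sup_{\eta>0}R_\eta$.

The slices are orthogonal, and placed side by side they form a matrix with $nm$ orthogonal rows. All these slices and rows have norm at least one, so

$$R_\eta(n,m)\ge\max(n^2,nm)\qquad(\eta<1). \tag{3}$$

The exponent $\omega_\gamma$, usually written $\omega(\gamma,1,\gamma)$, satisfies

$$R(\lceil m^\gamma\rceil,m)=m^{\omega_\gamma+o(1)},\qquad \underline R(\lceil m^\gamma\rceil,m)\ge m^{\omega_\gamma}. \tag{4}$$

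The first relation defines $\omega_\gamma$, and $\omega=\omega_1$. The second holds because the $h$-th Kronecker power of a fixed tensor of border rank $r$ has rank $O(h^2r^h)$ (Bini, 1980; Bürgisser et al., 1997, Chapters 15 and 20).

The recent bound $\omega\le9/4$ (OpenAI, 2026) extends to rectangular shapes (Uznański, 2026; Amanov et al., 2026; see also Li, 2026). In our notation,

$$\omega_\gamma\le(1+\gamma/2)^2\quad(\gamma\le2),\qquad \omega_\gamma=2\gamma\quad(\gamma\ge2). \tag{5}$$

The proofs of Theorems 1 and 2 do not use (5).

## 3 The Rank of Separable Operator Networks

### 3.1 Trunks from Bilinear Algorithms

Let $d=2$. To first order in $\varepsilon$, the solutions of (1) are combinations of the waves $e_k$ and the modulated waves $e_k\chi_l^\varepsilon$. If $\chi_l(z)=\sum_jf_j(z_1)g_j(z_2)$, then

$$e_k\chi_l^\varepsilon=\sum_j\underbrace{e^{\mathrm ik_1y_1}f_j(y_1/\varepsilon)}_{F_{k_1j}(y_1)}\;\underbrace{e^{\mathrm ik_2y_2}g_j(y_2/\varepsilon)}_{H_{k_2j}(y_2)}. \tag{6}$$

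The modulated waves are thus the entries of the matrix $F(y_1)H(y_2)^\top$. Each multiplication in a bilinear algorithm for this matrix product is a function of $y_1$ times a function of $y_2$, that is, one SepONet trunk function. The additions are absorbed by the output layers of the networks.

For example, take $\cos((y_1+y_2)/\varepsilon)$ and multiply it by $1$, $\cos y_1$, $\cos y_2$ and $\cos y_1\cos y_2$. Each of these four functions needs two products, but Strassen's algorithm spans all four with seven.

Conversely, we will extract a bilinear algorithm from any accurate SepONet.

### 3.2 Complexity Analysis

For analytic data, spectral methods have errors of the form $e^{-\rho p}$, where $\rho$ is the width of the strip of analyticity and $p$ is the order of the method. We therefore define the rank needed for *order of accuracy* $p$ as

$$\bar r_X(p)=\sup\big\{r_X(e^{-\rho p};a,\rho):\ \rho\ge1,\ a\in\mathcal A(\rho,\Lambda)\big\}.$$

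**Theorem 1 (Optimal rank of SepONet).** *Let $d=2$, $\gamma>0$ and $\Lambda\ge2$. As $p\to\infty$,*

$$\bar r_D(p)\asymp p^{2\gamma},\qquad \bar r_S(p)=p^{\omega_\gamma+o(1)},\qquad \bar r_O(p)\asymp p^{2\gamma+1}.$$

*Proof.* See Appendix A.4. ∎

Table 1 combines the theorem with (3) and (5).

**Table 1.** Rank exponents in the plane.

| Source | $\gamma$ | DeepONet | SepONet | Orthogonal separation |
|---|---|---|---|---|
| Squared-exponential | $1/2$ | $1$ | in $[3/2,\,25/16]$ | $2$ |
| Analytic | $1$ | $2$ | $\omega\in[2,\,9/4]$ | $3$ |
| Gevrey | $\ge2$ | $2\gamma$ | $2\gamma$ | $2\gamma+1$ |

**Remark 1.** For analytic sources, a SepONet error bound $\exp(-c\rho r^{1/\tau})$ for large $r$ holds uniformly over the data if $\tau>\omega$, and fails if $\tau<\omega$.

**Remark 2.** The factors in our construction are trigonometric polynomials, so sine networks with one hidden layer represent them exactly. The lower bound uses only the product form of the trunk.

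**Remark 3.** SepONet has a strictly larger exponent than DeepONet for $\gamma<1$, and the same exponent for $\gamma\ge2$. The transition occurs at $\gamma=1/\alpha$, where $\alpha=\sup\{\kappa:\omega(1,\kappa,1)=2\}$ is the dual exponent of matrix multiplication.

### 3.3 A Fixed Medium

The lower bound in Theorem 1 lets $\rho$ grow. We now fix both the medium and the law of the source. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\partial_2\chi_1$, viewed as an integral kernel on $\mathbb T\times\mathbb T$.

**Definition 2.** A planar medium is *nondegenerate* if $\sigma_m\ge\exp(-m^{1+o(1)})$ as $m\to\infty$.

Some such condition is needed, since for a constant medium the Fourier modes already form an optimal basis. The relevant exponent is now that of matrix multiplication to exponential accuracy:

$$\omega_\gamma^*=\limsup_{m\to\infty}\ \log_mR_{e^{-m}}(\lceil m^\gamma\rceil,m).$$

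By (3) and (4), $\max(2\gamma,\gamma+1)\le\omega^*_\gamma\le\omega_\gamma$.

**Theorem 2 (Fixed media).** *Let $d=2$.*

*(a) The medium $a_*(z)=2+\cos(z_1+z_2)$ is nondegenerate. For every medium $a_0$, the medium $(1-t)a_0+ta_*$ is nondegenerate for almost every $t\in[0,1]$.*

*(b) Let $a$ be nondegenerate and let $\rho,\gamma>0$. As $L\to\infty$,*

$$r_D(e^{-L})\asymp L^{2\gamma},\qquad \limsup\frac{\log r_S(e^{-L})}{\log L}=\omega^*_\gamma,\qquad r_O(e^{-L})=L^{2\gamma+1+o(1)}.$$

*(c) For every $\tau>\omega_1^*$, two $N\times N$ integer matrices with entries in $[-N,N]$ can be multiplied exactly in $O(N^\tau)$ bit operations.*

*Proof.* See Appendix A.5. ∎

**Remark 4.** The proof of (b) applies to every $\varepsilon\le ce^{-L}$, with $c=c(a,\rho,\gamma)$. All the numerical bounds in Table 1 therefore hold for the single medium $a_*$. By (c), a SepONet exponent below $9/4$ for this medium with analytic sources would give integer matrix multiplication with bit complexity exponent below $9/4$.

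### 3.4 Higher Dimensions

In dimension $d$, truncating a corrector at accuracy $e^{-L}$ gives $O(L^{d-1})$ products. Separating the basis functions one by one then gives rank $O(L^{d\gamma+d-1})$. For large $\gamma$, the factor $L^{d-1}$ can be removed.

**Theorem 3.** *Let $d\ge2$ and $\gamma\ge2(d-1)$. For every medium and every $\rho>0$,*

$$r_D(e^{-L})\asymp L^{d\gamma},\qquad r_S(e^{-L})=L^{d\gamma+o(1)}.$$

*Proof.* See Appendix A.6. ∎

## 4 Discussion

Separation of variables accounts for only part of what a SepONet can represent. In a periodic medium, giving up orthogonality between the univariate factors saves a power of the rank, and fast matrix multiplication determines exactly how much. A rank theory for SepONet that gave explicit sharp exponents for linear elliptic equations would therefore have to determine $\omega$.

These results have limits. They concern approximation, and they do not show that training finds the optimal trunks or that the constants are practical. They require the period to be below the target error. They also depend on the energy norm, since in $L^2$ the corrector term vanishes as $\varepsilon\to0$. Finally, we have not proved that $\omega_\gamma^*=\omega_\gamma$ for $\gamma<2$. That identity would give every fixed nondegenerate medium exactly the exponent of Theorem 1.

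## A Proofs

Throughout, $a\in\mathcal A(\rho_0,\Lambda)$. Constants $C$ depend only on $d$, $\gamma$, $\Lambda$ and $\min(\rho,1)$. Constants $C_a$ and $c_a$ may also depend on $a$ and $\rho$.

### A.1 Auxiliary Results

Define the homogenized matrix by $\bar Ak=\int a\,(k+\nabla(k\cdot\chi))$, and put $\mu_k=k\cdot\bar Ak$. Since $\mu_k=\min_\varphi\int a|k+\nabla\varphi|^2$, we have $|k|^2/\Lambda\le\mu_k\le\Lambda|k|^2$. The first lemma is the classical two-scale estimate (Jikov et al., 1994), in a form uniform in $k$.

**Lemma 1.** *For $k\ne0$, let $v_k=\mu_k^{-1}e_k(1+\mathrm i\varepsilon\,k\cdot\chi^\varepsilon)$. Then*

$$|G_\varepsilon e_k-v_k|_1\le C_a\varepsilon,\qquad \big\|\nabla G_\varepsilon e_k-\mathrm i\mu_k^{-1}e_k\,(k+\nabla(k\cdot\chi))^\varepsilon\big\|\le C_a\varepsilon.$$

*Proof.* Differentiation gives

$$\nabla v_k=\mathrm i\mu_k^{-1}e_k(k+\nabla(k\cdot\chi))^\varepsilon-\varepsilon\mu_k^{-1}e_k(k\cdot\chi^\varepsilon)k.$$

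The last term is bounded by $C_a\varepsilon$, so it suffices to prove the first estimate.

The field $a(k+\nabla(k\cdot\chi))-\bar Ak$ is smooth, divergence-free and of mean zero. It therefore equals $\nabla\cdot\Phi_k$ for a smooth periodic skew-symmetric matrix field $\Phi_k$ that is linear in $k$. We have

$$e_k(\nabla\cdot\Phi_k)^\varepsilon=\varepsilon\nabla\cdot(e_k\Phi_k^\varepsilon)-\mathrm i\varepsilon e_k\Phi_k^\varepsilon k,$$

and the first term on the right is divergence-free by skew symmetry. Also $-\nabla\cdot(\mathrm i\mu_k^{-1}e_k\bar Ak)=e_k$. Hence $-\nabla\cdot(a^\varepsilon\nabla v_k)=e_k+\nabla\cdot Z$ with $\|Z\|\le C_a\varepsilon$. The energy estimate completes the proof. ∎

**Lemma 2.** *Let $\Pi_m$ keep the Fourier modes $j$ with $|j|_\infty\le m$. Then $|\chi_l|_1\le\Lambda^2$ and*

$$\|\chi_l-\Pi_m\chi_l\|\le|\chi_l-\Pi_m\chi_l|_1\le Ce^{-\rho_0m}.$$

*Proof.* For a complex coefficient $b$ with $\operatorname{Re}b\ge1/\Lambda$ and $|b|\le\Lambda$, the Lax–Milgram lemma gives a unique mean-zero corrector, of seminorm at most $\Lambda^2$. It depends holomorphically on $b$, because operator inversion is holomorphic.

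Take $b=a(\cdot+h\mathbf e_i)$ with $|\operatorname{Im}h|<\rho_0$. For real $h$, the corrector has Fourier coefficients $e^{\mathrm ij_ih}\hat\chi_l(j)$. By the identity theorem, the same holds for complex $h$. Letting $\operatorname{Im}h\to\mp\rho_0$ gives

$$\sum_je^{\pm2\rho_0j_i}|j|^2|\hat\chi_l(j)|^2\le\Lambda^4.$$

Now sum over $i$ and both signs. ∎

**Lemma 3.** *For every medium and every $\rho>0$, we have $r_D(e^{-L})\ge c_aL^{d\gamma}$ for large $L$.*

*Proof.* Equation (1) gives $\sum_k|k|^{-2}|\hat u(k)|^2\le\Lambda^2|G_\varepsilon u|_1^2$. So the map $(c_k)_{0<|k|\le n}\mapsto\sum c_kw_kG_\varepsilon e_k$ is bounded below by $e^{-\rho n^{1/\gamma}}/(\Lambda n)$. If $\dim V$ is less than the number of these modes, some unit vector has image orthogonal to $V$ for $|\cdot|_1$. Then $\operatorname{err}_\varepsilon(V)$ is at least this bound, by (2). Take $n=(L/(2\rho))^\gamma$. ∎

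For $d=2$, put $\psi_1=\partial_2\chi_1$ and $\psi_2=1+\partial_2\chi_2$. The next lemma uses the eigenvalue pairing from the theory of higher-rank numerical ranges (Choi et al., 2006).

**Lemma 4.** *Suppose $\sigma_{4m}>0$. There are $\zeta\in\mathbb C$ and linear maps $P,Q:L^2(\mathbb T)\to\mathbb C^m$, of operator norms at most $1$ and $1/\sigma_{4m}$, such that*

$$(P\otimes Q)\psi_1=I_m,\qquad(P\otimes Q)\psi_2=\zeta I_m.$$

*Proof.* The singular value decomposition gives maps $P_0,Q_0$ into $\mathbb C^{4m}$ with these norm bounds and $(P_0\otimes Q_0)\psi_1=I_{4m}$. Let $B=(P_0\otimes Q_0)\psi_2$.

A Hermitian matrix with eigenvalues $\lambda_1\le\dots\le\lambda_{2h}$ compresses to $\lambda_hI_h$ on some $h$-dimensional subspace. Indeed, for each $i\le h$, the plane of the $i$-th and $(h+i)$-th eigenvectors contains a unit vector with Rayleigh quotient $\lambda_h$, and these planes are invariant and mutually orthogonal.

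Apply this to $(B+B^*)/2$, and then to the compression of $(B-B^*)/(2\mathrm i)$. We obtain an isometry $U:\mathbb C^m\to\mathbb C^{4m}$ with $U^*BU=\zeta I_m$. Set $P=U^*P_0$ and $Q=U^\top Q_0$. ∎

**Lemma 5.** *Let $a$ be a positive multiple of $1+q^2-2q\cos(z_1+z_2)$, with $q$ real and $0<|q|<1$. Then $\psi_1=\frac12\sum_{j\ne0}q^{|j|}e^{\mathrm ij(z_1+z_2)}$. In particular, $\sigma_{2j-1}=\sigma_{2j}=|q|^j/2$.*

*Proof.* Write $a=b(z_1+z_2)$. A function $h(z_1+z_2)$ solves the equation for $\chi_1$ when $b(1+2h')$ is constant. Periodicity of $h$ requires $1+2h'$ to have mean one. So $1+2h'$ is the Poisson kernel $\sum_jq^{|j|}e^{\mathrm ij\theta}$, and $\psi_1=h'(z_1+z_2)$. ∎

### A.2 From Algorithms to Trunks

**Proposition 1.** *Let $d=2$, $m\ge1$, $1\le n\le1/\varepsilon$ and $0\le\eta<1$. There are trunks of types D, O and S, of ranks at most $Cn^2$, $Cn^2m$ and $12R_\eta(2n+1,2m+1)$ respectively, each satisfying*

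$$\operatorname{err}_\varepsilon\le C\big(e^{-\rho n^{1/\gamma}/2}+e^{-\rho_0m}+\eta nm^2\big)+C_a\varepsilon.$$

*Proof.* The first step holds in every dimension. Put $\phi_{kl}=\varepsilon e_k(\Pi_m\chi_l)^\varepsilon$. Suppose that, for all $|k|_\infty\le n$ and all $l$, the space $V$ contains $e_k$ and contains a function within $\theta$ of $\phi_{kl}$ in $|\cdot|_1$.

By Lemmas 1 and 2 and the bound $\mu_k\ge|k|^2/\Lambda$, the distance from $G_\varepsilon e_k$ to $V$ is at most $C(e^{-\rho_0m}+\theta)+C_a\varepsilon$ for $0<|k|_\infty\le n$. For the remaining modes we use $|G_\varepsilon e_k|_1\le\Lambda$ and $\sum_{|k|_\infty>n}w_k^2\le Ce^{-\rho n^{1/\gamma}}$. Then (2) gives

$$\operatorname{err}_\varepsilon(V)\le C\big(e^{-\rho n^{1/\gamma}/2}+e^{-\rho_0m}+\theta\big)+C_a\varepsilon. \tag{7}$$

The real and imaginary parts of the $e_k$ and $\phi_{kl}$ form a trunk of type D with rank at most $Cn^d$ and $\theta=0$.

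Now let $d=2$. Write $\Pi_m\chi_l=\sum_{|j|\le m}e^{\mathrm ijz_1}g_j(z_2)$, so that $\|g_j\|,\|g_j'\|\le\Lambda^2$. Define $F$ and $H$ as in (6), with $f_j(z)=e^{\mathrm ijz}$. A complex product lies in the span of four real products, obtained by splitting each factor into real and imaginary parts.

For type O, split the $e_k$ and all the $F_{k_1j}H_{k_2j}$ in this way, for $l=1,2$. Up to scaling, the first factors belong to the real trigonometric system. The rank is at most $Cn^2m$, and $\theta=0$.

For type S, consider the linear map

$$\mathbf e_{k_1j}\otimes\mathbf e_{k_2j'}\longmapsto\varepsilon F_{k_1j}(y_1)H_{k_2j'}(y_2).$$

It sends rank-one matrices to products, and it sends the slices of $T(2n+1,2m+1)$ to the $\phi_{kl}$. Since $\varepsilon n\le1$, the image of each basis vector has seminorm at most $Cm$. There are at most $Cn^2m^2$ basis vectors, so the map has norm at most $Cnm^2$.

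Thus $R_\eta=R_\eta(2n+1,2m+1)$ complex products for each $l$ give $\theta\le C\eta nm^2$. Together with the $e_k$, we use at most $3R_\eta$ complex products by (3), hence at most $12R_\eta$ real ones. ∎

### A.3 From Trunks to Algorithms

**Proposition 2.** *Let $d=2$, $n\ge4$, $\sigma_{4m}>0$ and $\varepsilon\le\min(1/n,c_a\delta)$. Suppose that a trunk of type S and rank $r$ has $\operatorname{err}_\varepsilon\le\delta$. Put*

$$\eta=4\Lambda n^2e^{\rho(2n)^{1/\gamma}}\,\delta/\sigma_{4m}.$$

*Then $r\ge R_\eta(n,m)$. If the trunk is of type O and $\eta<1/(2n)$, then $r\ge n^2m/4$.*

*Proof.* Take $P,Q,\zeta$ from Lemma 4. Let $K_1=\{1,\dots,n\}$, and let $K_2=\pm K_1$, with the sign chosen so that $k_2\operatorname{Re}\zeta\ge0$ on $K_2$. For $k\in K=K_1\times K_2$,

$$|k_1+\zeta k_2|\ge1,\qquad\mu_k\le2\Lambda n^2,\qquad w_k\ge w:=e^{-\rho(2n)^{1/\gamma}}.$$

Put $\Psi_k=e_k(k_1\psi_1+k_2\psi_2)^\varepsilon$. Lemma 1 gives $\|\partial_2G_\varepsilon e_k-\mathrm i\mu_k^{-1}\Psi_k\|\le C_a\varepsilon$. By (2),

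$$\Big(\sum_{k\in K}\operatorname{dist}_{L^2}(\Psi_k,\partial_2V)^2\Big)^{1/2}\le2\Lambda n^2\Big(\frac\delta w+C_an\varepsilon\Big)\le\eta\,\sigma_{4m}. \tag{8}$$

The last step holds for a suitable $c_a$ because $nw$ is bounded in $n$. Note that $\partial_2V$ is again spanned by $r$ products.

*Type S.* For $i=1,2$, define

$$J_i:\mathbb C^{K_i}\otimes L^2(\mathbb T)\to L^2(\mathbb T),\qquad \mathbf e_\kappa\otimes\varphi\mapsto e^{\mathrm i\kappa y}\varphi(y/\varepsilon).$$

This is an isometry, because different $\kappa\in K_i$ give Fourier supports in different residue classes modulo $1/\varepsilon$. The map

$$\mathcal L=\big((I\otimes P)J_1^*\big)\otimes\big((I\otimes Q)J_2^*\big)$$

has norm at most $1/\sigma_{4m}$ and sends products to matrices of rank at most one. By Lemma 4,

$$\mathcal L\Psi_k=(k_1+\zeta k_2)\,T_k,$$

where the slices of $T(n,m)$ are now indexed by $K$.

Let $p_k$ be the point of $\partial_2V$ nearest to $\Psi_k$, and set $T_k'=\mathcal Lp_k/(k_1+\zeta k_2)$. These matrices lie in the span of $r$ rank-one matrices, and (8) gives $\sum_k\|T_k-T_k'\|^2\le\eta^2$. Hence $r\ge R_\eta(n,m)$.

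*Type O.* Extend the first factors to a real orthonormal basis $(f_i)$ of $L^2(\mathbb T)$. Then $\partial_2V=\bigoplus_if_i\otimes B_i$ for subspaces $B_i$ with $\sum_i\dim B_i\le r$. Let $b_{ik}=\int\Psi_kf_i\,dy_1$. By (8) and Parseval's identity,

$$\sum_{i,k}\operatorname{dist}(b_{ik},B_i)^2\le\eta^2\sigma_{4m}^2. \tag{9}$$

Put $x_{ik_1}(z)=\int f_i(y)e^{\mathrm ik_1y}\psi_1(y/\varepsilon,z)\,dy$, and define $x'_{ik_1}$ in the same way from $\psi_2$. Then

$$b_{ik}(y_2)=e^{\mathrm ik_2y_2}\,(k_1x_{ik_1}+k_2x'_{ik_1})(y_2/\varepsilon).$$

For fixed $i$ and $k_1$, these $n$ functions are mutually orthogonal, since $J_2$ is an isometry.

Call $i$ *light* if $\dim B_i\le n/4$. Fix a light $i$ and any $k_1$. By Bessel's inequality, at most $2\dim B_i\le n/2$ of the $b_{ik}$ have more than half their squared norm in $B_i$. So two distinct values $\kappa,\kappa'$ of $k_2$ satisfy $\|b_{ik}\|^2\le2\operatorname{dist}(b_{ik},B_i)^2$. The identity

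$$k_1(\kappa'-\kappa)x=\kappa'(k_1x+\kappa x')-\kappa(k_1x+\kappa'x')$$

then gives $\|x_{ik_1}\|^2\le4n^2\sum_{k_2}\operatorname{dist}(b_{ik},B_i)^2$. By (9),

$$\sum_{i\text{ light}}\sum_{k_1}\|x_{ik_1}\|^2\le4n^2\eta^2\sigma_{4m}^2<\sigma_m^2. \tag{10}$$

Since $J_1$ is an isometry, the linear operator $f_i\mapsto(x_{ik_1})_{k_1\in K_1}$ has singular values $\sigma_j$, each repeated $n$ times. Its restriction to any closed subspace of codimension less than $nm$ therefore has norm at least $\sigma_m$. By (10), at least $nm$ indices are not light. Each contributes more than $n/4$ to $r$. ∎

### A.4 Proof of Theorem 1

*Upper bounds.* Let $p\ge1$. Apply Proposition 1 with $\rho_0=\rho$, $\eta=0$, $m=\lceil C'p\rceil$ and $n=\lceil m^\gamma\rceil$. The error is at most $2Ce^{-C'\rho p/2}+C_a\varepsilon$. Since $\rho p\ge1$, a large constant $C'=C'(\gamma,\Lambda)$ makes this at most $e^{-\rho p}$ for all small $\varepsilon$. The ranks for types D, O and S are $O(p^{2\gamma})$, $O(p^{2\gamma+1})$ and, by (4), $p^{\omega_\gamma+o(1)}$.

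*Lower bounds.* For type D, use Lemma 3 with $\rho=1$ and $a=1$.

For the other two types, take

$$a=1+q^2-2q\cos(z_1+z_2),\qquad q=e^{-2\rho}/8.$$

For $\max_i|\operatorname{Im}z_i|<\rho$ we have $|a-1|\le q^2+2qe^{2\rho}<1/2$. So $a\in\mathcal A(\rho,\Lambda)$. Lemma 5 gives $\sigma_{4m}=q^{2m}/2$.

Fix a large $p$. Let $m=\lfloor cp\rfloor$ with $c=1/(8+2\cdot4^{1/\gamma})$, and let $n=\lceil m^\gamma\rceil\le2m^\gamma$. With $\delta=e^{-\rho p}$, the tolerance in Proposition 2 is

$$\eta=8\Lambda n^2\,64^m\exp\!\big(\rho[(2n)^{1/\gamma}+4m-p]\big)\le8\Lambda n^2\,64^me^{-\rho p/2}.$$

This tends to zero as $\rho\to\infty$, while $n$ and $m$ stay fixed. Hence $\bar r_O(p)\ge n^2m/4$, and by (4),

$$\bar r_S(p)\ge\sup_{\eta>0}R_\eta(n,m)=\underline R(n,m)\ge m^{\omega_\gamma}.\qquad∎$$

### A.5 Proof of Theorem 2

*(a)* The medium $a_*$ is the case $q=\sqrt3-2$ of Lemma 5, so it is nondegenerate.

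Let $a_t=(1-t)a_0+ta_*$. Choose $\Lambda$ and an open rectangle $\Omega\subset\mathbb C$ containing $[0,1]$ such that $\operatorname{Re}a_t\ge1/\Lambda$ and $|a_t|\le\Lambda$ on $\mathbb T^2$ for all $t\in\Omega$. As in Lemma 2, $\psi_1$ depends holomorphically on $t$, and $\|\psi_1\|\le\Lambda^2$.

For even $m$, let

$$\Delta_m(t)=\det\big(\Lambda^{-2}\hat\psi_1(i,j)\big)_{i,j=1}^m.$$

The $j$-th singular value of this matrix is at most $\sigma_j/\Lambda^2\le1$. Therefore

$$|\Delta_m(t)|\le\big(\sigma_{m/2}(t)/\Lambda^2\big)^{m/2}\le1. \tag{11}$$

So $U_m=-m^{-2}\log|\Delta_m|$ is nonnegative and superharmonic on $\Omega$. Lemma 5 gives $U_m(1)\le C$.

We claim that every nonnegative superharmonic function $U$ on $\Omega$ satisfies $\int_0^1U\,dt\le C_\Omega U(1)$. By the Riesz decomposition, it suffices to check this for nonnegative harmonic functions and for the Green functions $g(\cdot,\xi)$, uniformly in $\xi$. Harnack's inequality covers harmonic functions. It also covers $g(\cdot,\xi)$ when $\xi$ lies outside a fixed compact neighborhood of $[0,1]$ in $\Omega$. For $\xi$ inside that neighborhood, $g(1,\xi)$ is bounded below and $\int_0^1g(t,\xi)\,dt$ is bounded above, because the singularity is logarithmic. This proves the claim.

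It follows that $\sum_{j\ge1}j^{-2}U_{2^j}$ is integrable on $[0,1]$. For almost every $t$, we thus have $U_m(t)\le C_t\log^2m$ for all $m=2^j$. By (11) and monotonicity, $\sigma_m(t)\ge\exp(-C_t'm\log^2m)$ for all $m\ge2$.

*(b)* For the upper bounds, let $h=\lceil C'L\rceil$ with $C'$ a large constant. Apply Proposition 1 with

$$m=\lfloor(h-1)/2\rfloor,\qquad n=\lfloor(h^\gamma-1)/2\rfloor,\qquad\eta=e^{-h}.$$

For large $L$ and $\varepsilon\le c_ae^{-L}$, the error is at most $e^{-L}$. The ranks for types D, O and S are $O(L^{2\gamma})$, $O(L^{2\gamma+1})$ and at most $12R_{e^{-h}}(\lceil h^\gamma\rceil,h)\le L^{\omega_\gamma^*+o(1)}$.

The lower bound for type D is Lemma 3. For the other types, fix $\kappa\in(0,1)$. Apply Proposition 2 with $\delta=e^{-L}$, $m=\lfloor L^{1-\kappa}\rfloor$ and $n=\lceil m^\gamma\rceil$. For large $L$, nondegeneracy gives

$$\eta\le\exp(-L+m^{1+o(1)})\le e^{-m}<1/(2n).$$

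Thus $r_O(e^{-L})\ge n^2m/4$ and $r_S(e^{-L})\ge R_{e^{-m}}(n,m)$. As $L$ grows, $m$ takes every large integer value, so the upper limit in the theorem is at least $(1-\kappa)\omega^*_\gamma$. Now let $\kappa\to0$.

*(c)* We may assume $\tau<3$. Choose $\tau_1\in(\omega_1^*,\tau)$ and $\kappa>0$ with $\tau_1+3\kappa<\tau$. For every large $n$ we can write

$$T:=T(n,n)=T'+E,\qquad\|E\|\le2e^{-n},$$

where $T'$ is a sum of at most $n^{\tau_1}$ rank-one tensors over $\mathbb Q(\mathrm i)$. The factor $2$ allows for rounding the coefficients to this field. Then $E$ has rank at most $2n^3$ over $\mathbb Q(\mathrm i)$. These tensors have $n^6$ entries, so their entrywise $\ell^1$ norms satisfy

$$\|E\|_{\ell^1}\le2n^3e^{-n},\qquad\|T'\|_{\ell^1}\le2n^3.$$

Fix a large $n$, and pad the matrices so that $N=n^h$. Expand $T(N,N)=(T'+E)^{\otimes h}$ into $2^h$ Kronecker products, and discard those with more than $\kappa h$ factors $E$. The $\ell^1$ norm is multiplicative, so each entry of the matrix product changes by at most

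$$N^2\,2^h(2n^3)^he^{-\kappa nh}=(4n^5e^{-\kappa n})^h<1/2.$$

Rounding the real part therefore recovers the exact product.

Evaluate each remaining term by the usual block recursion, using the algorithm for $T'$ or for $E$ at each level. Both rank bounds exceed $n^2$, so one term costs $O(h\,n^{\tau_1h}(2n^3)^{\kappa h})$ arithmetic operations. After clearing denominators, all numbers have $O(h)$ bits. The total bit cost is

$$O\big(h^{O(1)}(2^{1+\kappa}n^{\tau_1+3\kappa})^h\big),$$

which is $O(N^\tau)$ if $n$ was chosen large enough. ∎

### A.6 Proof of Theorem 3

Lemma 3 gives both lower bounds. For the upper bounds, take $m=\lceil C'L\rceil$ with $C'$ large, and $n=\lceil m^\gamma\rceil$. By (7), it suffices to span the $e_k$ and $\phi_{kl}$ with $|k|_\infty\le n$. This proves the bound for type D.

For type S, the $e_k$ are already products, and a complex product costs at most $2^d$ real ones. It remains to span the $\phi_{kl}$, for each fixed $l$, by $n^{d+o(1)}$ complex products. We apply a fast algorithm along each bond of a tensor train, in the spirit of rank bounds for graph tensors (Christandl et al., 2016).

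The tensor-train factorization (Oseledets, 2011) of the Fourier coefficients gives

$$\Pi_m\chi_l(z)=Y_1(z_1)\cdots Y_d(z_d).$$

Here $Y_i$ is a $D_{i-1}\times D_i$ matrix of trigonometric polynomials, and $D_i=(2m+1)^{\min(i,d-i)}$. We have $D_{i-1}D_i\le(2m+1)^{d-1}$. The assumption $\gamma\ge2(d-1)$ therefore gives $(D_{i-1}D_i)^2=O(n)$.

Write each frequency in mixed radix as $k_i=k_i'+k_i''+k_i'''$, where

- $0\le k_i'<D_{i-1}^2$;
- $k_i''$ is one of the first $D_i^2$ nonnegative multiples of $D_{i-1}^2$;
- $k_i'''$ is one of $O(n/(D_{i-1}D_i)^2)$ multiples of $(D_{i-1}D_i)^2$.

There are $O(n^d/\prod_{i=1}^{d-1}D_i^4)$ choices for the vector $k'''$. Fix one of them.

For $1\le i<d$, attach the tensor $T(D_i^2,D_i)$ to bond $i$, and index its slices $T^{(i)}$ by $(k_i'',k_{i+1}')$. Let $M_i$ act on the right factor of bond $i-1$ and the left factor of bond $i$ by

$$M_i:\ \mathbf e_{k_i'b}\otimes\mathbf e_{k_i''b'}\longmapsto e^{\mathrm i(k_i'+k_i''+k_i''')y_i}\,Y_i(y_i/\varepsilon)_{bb'}.$$

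The missing factors at the two ends are one-dimensional, since $D_0=D_d=1$. Then

$$\phi_{kl}=\varepsilon\,(M_1\otimes\dots\otimes M_d)\big(T^{(1)}_{k_1''k_2'}\otimes\dots\otimes T^{(d-1)}_{k_{d-1}''k_d'}\big).$$

The map $M_1\otimes\dots\otimes M_d$ sends a tensor product of rank-one matrices to a product of univariate functions. So the $\phi_{kl}$ with the chosen $k'''$ lie in the span of

$$\prod_{i=1}^{d-1}R(D_i^2,D_i)=\prod_{i=1}^{d-1}D_i^{4+o(1)}$$

products, where we used $\omega_2=4$ from (5). Multiplying by the number of choices of $k'''$ gives $n^{d+o(1)}=L^{d\gamma+o(1)}$. ∎
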